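# Threshold Functions for Binary Linear Inequalities with Pairwise Independent Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given random examples $\mathbf u^{(1)},\dots,\mathbf u^{(m)}\in\{-1,1\}^n$, we seek a vertex $\mathbf w\in\{-1,1\}^n$ whose inner product with every example is nonnegative. We ask what can be guaranteed when the $n$ components are independent and identically distributed, but the examples are only *pairwise* independent. We give three answers, each for the worst such law. First, the on-line algorithm harmonic update keeps its threshold $\sqrt{n/\log n}$ and its Poisson limit. It is asymptotically optimal, even inside the critical window, among all rules that compute $w_i$ from the $i$th components alone. Second, for algorithms with $n$ bits of memory and a fixed number $p$ of passes, the threshold is $n^{\gamma_p}$ up to logarithmic factors, where $\gamma_p=(2^{p+1}-1)/(3\cdot2^p-1)$. In particular, one pass gives the exponent $3/5$. Third, the threshold for the existence of a solution has order $n^{2/3}$. The negative results persist under three-wise independence, while four-wise independence guarantees a solution for $m$ up to a constant multiple of $n$.

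**Key words.** harmonic update, threshold function, pairwise independence, binary perceptron, streaming algorithms, discrepancy, Poisson approximation

**AMS subject classifications.** 60C05, 68W27, 68Q17, 11K38

## 1. Information and limited independence

How much of what a memory can retain about a random sequence is owed to the independence of its terms? Write $\mathbb B=\{-1,1\}$, and let $u^{(1)},\dots,u^{(m)}$ be independent fair signs. Komlós asked how large $\min_t\mathbb E(wu^{(t)})$ can be when $w\in\mathbb B$ is a single bit updated on-line. Venkatesh and Franklin [21] placed the answer between $1/m$ and $2/m$. Without the memory restriction, a majority vote achieves order $m^{-1/2}$.

The value $1/m$ is attained by overwriting the bit with $u^{(t)}$ at epoch $t$ with probability $1/t$. This is reservoir sampling: it leaves $w=u^{(\tau)}$ with $\tau$ uniform on $\{1,\dots,m\}$. The covariances therefore equal $1/m$ as soon as the signs are pairwise independent.

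Under this weaker hypothesis nothing better can be guaranteed. For even $m$, define the *balanced source* as follows. With probability $1/m$ the signs all equal one fair sign. Otherwise they form a uniformly random vector with sum zero. These signs are pairwise independent, and every $w\in\mathbb B$, however computed, satisfies

$$\sum_{t=1}^m\mathbb E\bigl(wu^{(t)}\bigr)\le\mathbb E\Bigl|\sum_{t=1}^m u^{(t)}\Bigr|=1 .$$

We follow up the consequences for the programming problem of Fang and Venkatesh [5]. Given examples $\mathbf u^{(1)},\dots,\mathbf u^{(m)}\in\mathbb B^n$, find $\mathbf w\in\mathbb B^n$ such that

$$\langle\mathbf w,\mathbf u^{(t)}\rangle\ge0\qquad(1\le t\le m).\tag{1.1}$$

**Harmonic update** [20]. At epoch $t$, independently for each $i$, overwrite $w_i$ by $u_i^{(t)}$ with probability $1/t$. Return $\mathbf w$ after epoch $m$.

For independent uniform examples, harmonic update has the threshold function $\sqrt{n/\log n}$, and the number of violated inequalities has a Poisson limit in the critical window [5]. It is then far from optimal. Componentwise majority has threshold $n/(\pi\log n)$ [6], and solutions exist for $m$ up to order $n$ [11]; see [4, 9] for work on the constant. We ask how much of this gap remains when the examples are only pairwise independent.

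Let $U$ be the $m\times n$ matrix whose rows are the examples. A *source* is a probability law on $\mathbb B^m$, and **we always assume that the columns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ of $U$ are independent samples from a source**. The source is *$k$-wise independent* if any $k$ of its coordinates are independent fair signs. Any $k$ examples are then independent and uniform on $\mathbb B^n$.

An algorithm *succeeds* if its output satisfies (1.1). We consider two classes.

- A *local rule* has the form $w_i=f_i(\boldsymbol\xi_i,\omega)$, where $\omega$ is randomness independent of $U$. Its memory is unrestricted. Harmonic update and majority are local rules.
- A *$p$-pass algorithm with $b$ bits* sees the examples $p$ times, in order. At each epoch it replaces its $b$-bit state by a possibly random function of the state and the current example. These functions are arbitrary and may depend on the epoch and on $m$. The output is a function of the last state. The on-line model of [5] is the case $p=1$, $b=n$, with the last state as output.

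Below, $m$ and the source may vary arbitrarily with $n$, and "whp" means with probability tending to one as $n\to\infty$. In the negative results the algorithm may know the source. Let $\Phi$ be the standard normal distribution function, and put

$$\gamma_p=\frac{2-2^{-p}}{3-2^{-p}},\qquad\text{so that}\qquad\gamma_1=\tfrac35,\quad\gamma_2=\tfrac7{11},\quad\gamma_3=\tfrac{15}{23},\quad\gamma_p\uparrow\tfrac23 .$$

**Main Theorem.**

**I. Local rules.** *Fix $\lambda>0$ and suppose that*

$$m\,\Phi\bigl(-\sqrt n/m\bigr)\to\lambda.\tag{1.2}$$

(a) *For every pairwise independent source, the number of inequalities violated by harmonic update converges in distribution to the Poisson law with mean $\lambda$. In particular, its success probability tends to $e^{-\lambda}$.*

(b) *There is a three-wise independent source on which every local rule succeeds with probability at most $e^{-\lambda}+o(1)$.*

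**II. Bounded memory.** *Fix an integer $p\ge1$.*

(a) *If $m\le n^{\gamma_p}/(\log n)^2$, there is a $p$-pass algorithm with $n$ bits, whose output is its last state, that succeeds whp for every pairwise independent source.*

(b) *If $m\ge n^{\gamma_p}\log n$, there is a three-wise independent source on which every $p$-pass algorithm with at most $n^{2\gamma_p}$ bits fails whp.*

**III. Existence.** *There are absolute constants $c,C>0$ with the following properties.*

(a) *If $m\le cn^{2/3}$, then (1.1) has a solution whp for every pairwise independent source.*

(b) *If $m\ge Cn^{2/3}$, there is a three-wise independent source for which (1.1) whp has no solution.*

(c) *If $m\le cn$, then (1.1) has a solution whp for every four-wise independent source.*

Condition (1.2) describes the critical window of [5]. It forces $m\sim\sqrt{n/\log n}$, and it can be met for every $\lambda$.

**Corollary.** *Fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)\sqrt{n/\log n}$, harmonic update succeeds whp for every pairwise independent source. If $m\ge(1+\epsilon)\sqrt{n/\log n}$, there is a three-wise independent source on which every local rule fails whp.*

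Thus, in the worst case over pairwise independent sources, unlimited memory in each component gives no asymptotic advantage over the single bit of harmonic update. Interaction between components does help, and every additional pass raises the exponent. We do not determine the logarithmic factors in part II or a sharp constant in part III.

**Remarks.**

*Earlier work.* It is well known that pairwise independent signs can have a very small sum, while four-wise independent signs cannot; see Berger [2] and, for extremal distributions, [1]. We know of no earlier threshold for (1.1) under pairwise independence of the examples. Orthogonality has been studied as a *favorable* structure. Mertens and Engel [15] use Hadamard matrices to find large shattered sets, and Shinzato and Kabashima [18] predict an increased capacity for random orthogonal patterns. Part III(b) uses Hadamard matrices to the opposite effect. Its obstruction is one of parity, as in the discrepancy theory of random matrices with many columns [7]. The on-line model of [10], in which columns arrive one at a time, is different from ours.

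*Methods.* The algorithm for II(a) fixes shrinking blocks of components in stages, an idea of Kim and Roche [11]. Part II(b) builds on the principle, due to Dagan, Kur, and Shamir [3] and Marsden, Sharan, Sidford, and Valiant [14], that a short message cannot describe many well-separated vectors nearly orthogonal to a random matrix. Removing passes one at a time is in the spirit of Guha and McGregor [8]. Here we need a form of this principle that loses only constant factors and applies to exponentially long lists of vectors.

Section 2 collects the tools, and Section 3 contains the proof.

## 2. Preliminaries

**Notation.** Vectors are columns, a prime denotes transpose, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Logarithms are natural, and $n$ is always taken sufficiently large.

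Let $\boldsymbol\xi$ be a generic column. Put $s=\langle\boldsymbol\xi,\mathbf 1\rangle$ and $s_i=\langle\boldsymbol\xi_i,\mathbf 1\rangle$. Pairwise independence means that $\mathbb E\boldsymbol\xi=\mathbf 0$ and $\mathbb E\boldsymbol\xi\boldsymbol\xi'=I$. It gives

$$\mathbb E(s\boldsymbol\xi)=\mathbf 1,\qquad\mathbb Es^2=m.\tag{2.1}$$

A pairwise independent source that is invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$ is three-wise independent. The balanced source is an example, since its off-diagonal second moments are $\frac1m-(1-\frac1m)\frac1{m-1}=0$.

To prove a negative result for $m$ examples, it suffices to prove it for some $m'\le m$. Indeed, we can *pad* the source with $m-m'$ independent fair signs. The extra examples only supply randomness to the algorithm. By averaging, they can be fixed together with its other random choices.

**Technical lemmas.** We use Bernstein's inequality in the following form. If $\zeta_i$ are independent, $|\zeta_i|\le h$, and $\sum_i\mathbb E\zeta_i^2\le\nu$, then

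$$\mathbb P\Bigl\{\Bigl|\sum_i(\zeta_i-\mathbb E\zeta_i)\Bigr|\ge\theta\Bigr\}\le2\exp\Bigl(-\frac{\theta^2}{2\nu+2h\theta}\Bigr).\tag{2.2}$$

**Lemma 2.1** (normal approximation; Zaitsev [22]). *Let $\mathbf S$ be a sum of independent centered vectors in $\mathbb R^k$, each of norm at most $h$. Let $\mathbf G$ be centered Gaussian with the same covariance. For every Borel set $A$ and every $\delta>0$,*

$$\mathbb P\{\mathbf S\in A\}\le\mathbb P\{\operatorname{dist}(\mathbf G,A)\le\delta\}+C_ke^{-\delta/(C_kh)},$$

*where $C_k$ depends only on $k$. The same holds with $\mathbf S$ and $\mathbf G$ interchanged.*

**Lemma 2.2** (rounding; Spencer [19] with Lovász, Spencer, and Vesztergombi [13]). *There is an absolute constant $C_*$ such that, for every $m\times n$ sign matrix $U$ and every $\mathbf x\in[-1,1]^n$, some $\mathbf w\in\mathbb B^n$ satisfies $\|U(\mathbf w-\mathbf x)\|_\infty\le C_*\sqrt m$.*

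**Lemma 2.3** (small balls; [17, Corollary 2.4]). *There is an absolute constant $c_*>0$ such that the following holds. If $\boldsymbol\varepsilon$ is a vector of independent fair signs and $\|A\|\le1$, then for every $\mathbf y$,*

$$\mathbb P\bigl\{\|A\boldsymbol\varepsilon-\mathbf y\|<\tfrac12\|A\|_{\rm HS}\bigr\}\le2\exp\bigl(-c_*\|A\|_{\rm HS}^2\bigr).$$

**Lemma 2.4** (covering; Maurey, see [16]). *For each $\epsilon>0$ there is $C_\epsilon$ such that the following holds for all large $M$. If $\mathbf a_1,\dots,\mathbf a_M$ are vectors of norm at most one in a Euclidean space and $D>0$, then the set $\{\sum_jy_j\mathbf a_j:\|\mathbf y\|_1\le DM\}$ is covered by $e^{\epsilon M}$ balls of radius $C_\epsilon D\sqrt M$.*

*Proof.* Each point of the set is the mean of a random vector with values in $\{\mathbf 0\}\cup\{\pm DM\mathbf a_j\}$. Some average of $\ell=\lceil\delta M\rceil$ samples lies within $DM/\sqrt\ell$ of it. There are at most $\binom{2M+\ell}{\ell}$ such averages, which is at most $e^{\epsilon M}$ when $\delta$ is small. ∎

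## 3. Proof of Main Theorem

All the thresholds arise from one comparison. Pairwise independence supplies a drift of order $n/m$ in each inner product, and in the worst case it supplies no more. The drift must exceed the noise that comes from choosing a vertex. For a local rule this noise is $\sqrt{n\log m}$ (subsection A). For $p$ passes it is $\sqrt m\,(n/m)^{2^{-p-1}}$, up to logarithms (subsections B and C). With no computational restriction it is $\sqrt m$ (subsection D).

### A. Poisson tendency for local rules

Assume (1.2) and put $\bar x=\sqrt n/m$. Then $\bar x^2\sim2\log m\sim\log n$.

Suppose that the source is pairwise independent and that the pairs $(w_i,\boldsymbol\xi_i)$ are independent across $i$. Define

$$y_t=\langle\mathbf w,\mathbf u^{(t)}\rangle,\qquad a_{it}=\mathbb E\bigl(w_iu_i^{(t)}\bigr),\qquad x_t=\frac1{\sqrt n}\sum_ia_{it},\qquad v_t=\frac1n\sum_ia_{it}^2 .$$

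Since $w_i^2=1$, we have

$$\mathbb Ey_t=x_t\sqrt n,\qquad\operatorname{Cov}(y_r,y_t)=n\delta_{rt}-\sum_ia_{ir}a_{it}.\tag{3.1}$$

**Assertion 1.** *Let $T\subseteq\{1,\dots,m\}$. For $t\in T$, suppose that $v_t\le m^{-1/2}$ and let $z_t\in[\bar x/2,2\bar x]$. If $\sum_{t\in T}\Phi(-z_t)\to\lambda$, then the number of $t\in T$ with $y_t-\mathbb Ey_t<-z_t\sqrt n$ converges in distribution to the Poisson law with mean $\lambda$.*

*Proof.* Fix $k$, and take distinct $t_1,\dots,t_k\in T$. The vector $(y_{t_j}-\mathbb Ey_{t_j})_{j\le k}$ is a sum of independent centered vectors of norm at most $2\sqrt k$. By (3.1) and Cauchy–Schwarz, its covariance is $n\Sigma$ with $\|\Sigma-I\|\le\eta:=km^{-1/2}$. Up to factors $1+O(\eta)$, the density of $\mathcal N(0,\Sigma)$ is bounded below by that of $\mathcal N(0,(1-\eta)I)$ and above by that of $\mathcal N(0,(1+\eta)I)$.

Apply Lemma 2.1 to orthants, with $\delta=(\log n)^2$. The probability that all $k$ events occur is bounded on both sides by expressions of the form

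$$(1+O(\eta))\prod_{j=1}^k\Phi\bigl(-z_{t_j}+O(\eta\bar x+\delta/\sqrt n)\bigr)\pm C_ke^{-\Omega((\log n)^2)} .$$

The shifts are $o(1/\bar x)$, and $\Phi(-z_t)\ge n^{-3}$. The probability is therefore $(1+o(1))\prod_j\Phi(-z_{t_j})$, uniformly in the indices.

Since $\max_t\Phi(-z_t)\to0$, the $k$th factorial moment of the count tends to $\lambda^k$. This holds for every $k$, which proves Poisson convergence. ∎

**Proof of I(a).** Harmonic update returns $w_i=u_i^{(\tau_i)}$, where the $\tau_i$ are uniform and independent of each other and of $U$. Hence $a_{it}=1/m$, $x_t=\bar x$, and $v_t=m^{-2}$. Apply Assertion 1 to all the indices, with $z_t=\bar x$. ∎

**Proof of I(b).** Replacing $m$ by $m-1$ preserves (1.2), so by padding we may take $m$ even. Use the balanced source, and fix the randomness of the rule.

We have $\sum_ta_{it}\le\mathbb E|s|=1$. The variables $u_i^{(1)},\dots,u_i^{(m)}$ are orthonormal, so Bessel's inequality gives $\sum_ta_{it}^2\le1$. Thus

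$$\sum_tx_t\le m\bar x,\qquad\sum_tv_t\le1 .$$

If some $x_t\le-\bar x$, Chebyshev's inequality bounds the success probability by $\bar x^{-2}=o(1)$. Assume therefore that every $x_t>-\bar x$.

Let $G=\{t:v_t\le m^{-1/2}\}$, which omits at most $\sqrt m$ indices. Put $z_t=\max(x_t,\bar x/2)$. We claim that

$$\sum_{t\in G}\Phi(-z_t)\ge\lambda-o(1).\tag{3.2}$$

If at least $\sqrt m$ indices in $G$ have $x_t<\bar x/2$, the sum is at least $\sqrt m\,\Phi(-\bar x/2)=m^{1/4+o(1)}$. Otherwise the set $G'=\{t\in G:x_t\ge\bar x/2\}$ omits at most $2\sqrt m$ indices in all. The mean of $x_t$ over $G'$ is then at most $\bar x(1+O(m^{-1/2}))$. Since $x\mapsto\Phi(-x)$ is convex and decreasing on $[0,\infty)$, Jensen's inequality and (1.2) give (3.2).

The terms of (3.2) with $z_t>2\bar x$ contribute $o(1)$ in total, and every single term is $o(1)$. We can therefore select a set $T\subseteq G$ that satisfies the hypotheses of Assertion 1. Since $z_t\ge x_t$, each event counted there implies $y_t<0$. The success probability is at most $e^{-\lambda}+o(1)$. ∎

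**Proof of the Corollary.** For harmonic update, each $y_t$ is a sum of $n$ independent signs of mean $1/m$. Hoeffding's inequality bounds the failure probability by $m\exp(-n/(2m^2))$, which tends to zero in the stated range. The second statement follows from I(b) by padding, with $\lambda$ tending to infinity sufficiently slowly. ∎

### B. Cancellation of noise

Assume $m\le n^{\gamma_p}/(\log n)^2$, and set

$$L=100(p+1)\log n,\qquad\kappa_r=mL\Bigl(\frac n{mL}\Bigr)^{2^{-r}},\qquad k_r=\lceil\kappa_r\rceil .$$

Then $\kappa_0=n$, $\kappa_r\ge mL$, and $\kappa_r^2=\kappa_{r-1}mL$.

Partition the components into blocks $A_0,A_1,\dots,A_p,B$. Here $|A_r|=k_r$ for $r\ge1$, $|B|=2\lfloor n/(100\log n)\rfloor$, and $A_0$ contains the rest. Fix signs $\sigma_i$ on $A_0\cup B$ with $\sum_{i\in B}\sigma_i=0$. As the weights on $A_1,A_2,\dots$ are chosen, define

$$\mathbf g_0=\sum_{i\in A_0\cup B}\sigma_i\boldsymbol\xi_i,\qquad\mathbf g_r=\mathbf g_{r-1}+\sum_{i\in A_r}w_i\boldsymbol\xi_i .$$

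Let $\psi(x)$ denote the point of $[-1,1]$ nearest to $x$.

**Cancellation update.**

**C1.** [Accumulate.] In pass $r$, maintain a counter $h_i$ for each $i\in A_r$. When example $t$ arrives, compute the $t$th entry of $\mathbf g_{r-1}$ from that example and the weights already chosen. Add its product with $u_i^{(t)}$ to $h_i$.

**C2.** [Cancel.] At the end of pass $r$ we have $h_i=\langle\mathbf g_{r-1},\boldsymbol\xi_i\rangle$. For $i\in A_r$, choose independent signs $w_i$ with means $-\psi(h_i/k_r)$, and store them.

**C3.** [Add drift.] In pass $p$, also accumulate $s_i$ for each $i\in B$. At the end, independently set $w_i=\operatorname{sgn}s_i$ with probability $|s_i|/m$, and $w_i=\sigma_i$ otherwise.

**C4.** [Output.] Put $w_i=\sigma_i$ on $A_0$. As part of the last update, overwrite the memory with $\mathbf w$.

The counters for $B$ occupy at most $n/2$ bits. The other counters and the stored weights occupy $O(k_1\log n)=o(n)$ bits. So $n$ bits suffice.

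**Assertion 2.** *Whp, $\|\mathbf g_p\|_\infty\le\sqrt{\kappa_pL}$.*

*Proof.* Define

$$\epsilon_r=\sup_{\|\mathbf a\|=1}\mathbb P\bigl\{|\langle\mathbf g_r,\mathbf a\rangle|>\sqrt{\kappa_rL}\bigr\}.$$

For a unit vector $\mathbf a$, the variable $\langle\boldsymbol\xi,\mathbf a\rangle$ is centered, has second moment one, and is bounded by $\sqrt m$. By (2.2), $\epsilon_0\le2e^{-L/20}$.

For $r\ge1$, let $\mathcal F$ be generated by the columns in $A_0\cup B\cup A_1\cup\dots\cup A_{r-1}$ and the weights chosen in earlier passes. Let $\boldsymbol\xi$ be an independent column, and put $h=\langle\mathbf g_{r-1},\boldsymbol\xi\rangle$. Since $\mathbb E(h\boldsymbol\xi\mid\mathcal F)=\mathbf g_{r-1}$,

$$\mathbb E(\mathbf g_r\mid\mathcal F)=\mathbb E\bigl[(h-k_r\psi(h/k_r))\boldsymbol\xi\bigm|\mathcal F\bigr].$$

The vector inside the last expectation has norm at most $nm^{3/2}\le n^3$, and it vanishes unless $|h|>k_r$. Now $\|\boldsymbol\xi\|=\sqrt m$ and $k_r\ge\sqrt{\kappa_{r-1}mL}$, so $\mathbb P\{|h|>k_r\}\le\epsilon_{r-1}$. By Markov's inequality, $\|\mathbb E(\mathbf g_r\mid\mathcal F)\|\le1$ except with probability $n^3\epsilon_{r-1}$.

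Given $\mathcal F$, the terms $w_i\langle\boldsymbol\xi_i,\mathbf a\rangle$, $i\in A_r$, are independent. They have second moment one and are bounded by $\sqrt m\le\sqrt{\kappa_r/L}$. By (2.2), their sum deviates from its conditional mean by $\frac12\sqrt{\kappa_rL}$ with probability at most $2e^{-L/20}$. Therefore

$$\epsilon_r\le n^3\epsilon_{r-1}+2e^{-L/20}.$$

As $e^{-L/20}=n^{-5p-5}$, we obtain $\epsilon_p\le n^{-2}$. A union bound over the coordinate vectors finishes the proof. ∎

**Proof of II(a).** We have $U\mathbf w=\mathbf g_p+\mathbf d$, where $\mathbf d=\sum_{i\in B}(w_i-\sigma_i)\boldsymbol\xi_i$. By (2.1) and the balance of the $\sigma_i$,

$$\mathbb E\mathbf d=\frac1m\sum_{i\in B}\mathbb E\bigl[(s-\sigma_i|s|)\boldsymbol\xi\bigr]=\frac{|B|}m\mathbf 1 .$$

In each coordinate the summands of $\mathbf d$ are independent and bounded by $2$. Their second moments are at most $4\mathbb E|s|/m\le4/\sqrt m$. By (2.2), every coordinate of $\mathbf d$ exceeds $|B|/(2m)$ except with probability $2m\exp(-|B|/(40m^{3/2}))$. This tends to zero because $\gamma_p<2/3$.

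Finally, $(3-2^{-p})\gamma_p=2-2^{-p}$ gives

$$m^2\kappa_pL\le L^2m^{3-2^{-p}}n^{2^{-p}}\le L^2n^2(\log n)^{-5}=o(|B|^2).$$

By Assertion 2, whp every coordinate of $\mathbf g_p+\mathbf d$ is positive. ∎

### C. Elimination of passes

Call a random $q\times N$ matrix *admissible* if a fixed set of its entries, containing at least $q/4$ entries of every column, consists of independent fair signs, and all other entries are zero. Throughout this subsection, $q\to\infty$ and $q\le N\le q^2$.

**Assertion 3.** *There are absolute constants $c_0,c_1>0$ such that the following holds for large $q$. Let $X$ be admissible. Let $\mathbf v_1,\dots,\mathbf v_k\in\mathbb R^N$ be fixed vectors, each at distance at least $\rho>0$ from the span of the others. Then*

$$\mathbb P\Bigl\{\sum_{j=1}^k\|X\mathbf v_j\|_1\le c_1\rho qk\Bigr\}\le e^{-c_0qk}.$$

*Proof.* Let $\mathbf v_1^*,\dots,\mathbf v_k^*$ be the dual basis in the span of the $\mathbf v_j$. The hypothesis says that $\|\mathbf v_j^*\|\le1/\rho$. The orthogonal projection onto the span is $P=\sum_j\mathbf v_j(\mathbf v_j^*)'$. With $\mathbf e_t$ the coordinate vectors of $\mathbb R^q$,

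$$XP=\sum_{t,j}\frac{(X\mathbf v_j)_t}{\rho}\cdot\rho\,\mathbf e_t(\mathbf v_j^*)' .$$

The $qk$ matrices $\rho\,\mathbf e_t(\mathbf v_j^*)'$ have Hilbert–Schmidt norm at most one. On the event in question, the coefficients have $\ell_1$-norm at most $c_1qk$. By Lemma 2.4, $XP$ then lies in one of $e^{\epsilon qk}$ fixed balls of radius $C_\epsilon c_1\sqrt{qk}$.

The linear map from the signs of $X$ to $XP$ has operator norm at most one. Its squared Hilbert–Schmidt norm is the sum of $P_{ii}$ over the positions $(t,i)$ of the signs, which is at least $qk/4$. Take $\epsilon=c_*/8$ and $c_1=1/(5C_\epsilon)$. By Lemma 2.3, each ball has probability at most $2e^{-c_*qk/4}$. A union bound gives the assertion with $c_0=c_*/16$. ∎

A *list* will mean a nonempty set of at most $e^{c_0q/2}$ vertices of $\mathbb B^N$. The next assertion concerns a list that depends on $X$ only through a short message. A member of the list that is nearly orthogonal to the rows of $X$ must lie near a subspace of small dimension.

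**Assertion 4.** *Let $K\to\infty$ with $K\le q$, and let $D>0$. Let $X$ be admissible, and let $\Pi$ be a random variable with $e^{o(Kq)}$ possible values. Let $\mathcal L$ be a random list that is conditionally independent of $X$ given $\Pi$, and let $\mathbf v$ be any random member of $\mathcal L$. Then there is a subspace $V$ of dimension at most $K$, determined by $X$, $\Pi$, and fresh independent randomness, such that*

$$\mathbb P\bigl\{\|X\mathbf v\|_1\le qD\ \text{ and }\ \operatorname{dist}(\mathbf v,V)>D/c_1\bigr\}\to0 .$$

*Proof.* Put $(\mathcal L_0,\mathbf v_0)=(\mathcal L,\mathbf v)$. Using fresh randomness, draw $K$ independent samples $(\mathcal L_j,\mathbf v_j)$ from the conditional law of this pair given $(X,\Pi)$. Let $V$ be the span of $\mathbf v_1,\dots,\mathbf v_K$.

Let $J$ be the set of $j\in\{0,\dots,K\}$ such that $\|X\mathbf v_j\|_1\le qD$ and $\mathbf v_j$ is at distance more than $D/c_1$ from the span of the other $K$ vectors. By exchangeability, the probability to be bounded is

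$$\mathbb P\{0\in J\}=\frac{\mathbb E|J|}{K+1}.$$

Fix $\eta\in(0,1)$ and put $k=\lceil\eta K\rceil$. Let $E$ be the event that one can choose $k$ of the lists, and one vertex from each, so that every chosen vertex $\mathbf x$ has $\|X\mathbf x\|_1\le qD$ and is at distance at least $D/c_1$ from the span of the other chosen vertices. This event contains $\{|J|\ge k\}$, and it depends only on $X$ and the lists.

For any deterministic lists and $X$ with its unconditioned law, Assertion 3 bounds the probability of $E$ by

$$\beta=(K+1)^ke^{c_0qk/2}e^{-c_0qk}.$$

The actual tuple $\boldsymbol{\mathcal L}=(\mathcal L_0,\dots,\mathcal L_K)$ is conditionally independent of $X$ given $\Pi$. Summing over the values $\pi$ of $\Pi$ and $\boldsymbol\Lambda$ of $\boldsymbol{\mathcal L}$, we get

$$\mathbb P(E)=\sum_{\pi,\boldsymbol\Lambda}\mathbb P\{\boldsymbol{\mathcal L}=\boldsymbol\Lambda\mid\Pi=\pi\}\,\mathbb P\{\Pi=\pi,\ (X,\boldsymbol\Lambda)\in E\}\le e^{o(Kq)}\beta\to0 .$$

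Hence $\limsup\mathbb P\{0\in J\}\le\eta$, and $\eta$ was arbitrary. ∎

**Assertion 5.** *Fix $p\ge1$ and put $\Delta=\sqrt{q/\log N}$. Let $X_0,\dots,X_p$ be independent admissible matrices. Suppose that a deterministic algorithm reads them in this order $p$ times, keeps $b=o(q^2/\log N)$ bits after each matrix, and computes $\mathbf w\in\mathbb B^N$ from its last state. If*

$$D=o\bigl(\Delta^{1-2^{-p}}N^{2^{-p-1}}\bigr),\tag{3.3}$$

*then the event $\mathcal S=\{\max_j\|X_j\mathbf w\|_1\le qD\}$ has probability tending to zero.*

*Proof.* Since $\Delta=o(\sqrt N)$, we may increase $D$ and assume that $D\ge\Delta$. Choose $K\to\infty$ with $b=o(Kq)$ and $K\log N=o(q)$. We need three preparations.

*Nearby vertices.* Whp, for every $j$ and every difference $\mathbf x$ of two vertices,

$$\|X_j\mathbf x\|_1\le2q\bigl(\|\mathbf x\|+\|\mathbf x\|^2/\Delta\bigr).\tag{3.4}$$

To see this, suppose $\mathbf x$ has $k\ge1$ nonzero entries, fix $\boldsymbol\varepsilon\in\mathbb B^q$, and put $\theta^2=2q+4k\log(2N)$. Hoeffding's inequality gives

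$$\mathbb P\bigl\{\boldsymbol\varepsilon'X_j\mathbf x>\theta\sqrt q\,\|\mathbf x\|\bigr\}\le e^{-q}(2N)^{-2k}.$$

There are at most $2^q(2N)^k$ pairs $(\boldsymbol\varepsilon,\mathbf x)$ for each $k$. A union bound, together with $\|\mathbf x\|^2=4k$, gives (3.4).

*From subspaces to lists.* Let $V$ be a subspace of dimension at most $K$. Take a $1$-net, of size at most $(3\sqrt N)^K$, of the ball of radius $\sqrt N$ in $V$. Round each net point to a nearest vertex. Since $K\log N=o(q)$, the result is a list $\mathcal N(V)$. Every vertex within distance $R$ of $V$ is within $R+1$ of a net point, and hence within $2(R+1)$ of $\mathcal N(V)$.

*Transcripts.* Put $Y_r=X_{p-r}$ for $0\le r\le p$. For $1\le r\le p$, let $\Pi_r$ record all the states kept from the start through the reading of $Y_r$ in pass $r$. Let $\Pi_0$ be empty, and let $\Pi_{p+1}$ record the whole run. Each transcript has at most $2^{p(p+1)b}=e^{o(Kq)}$ values. Moreover:

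1. The matrices are conditionally independent given $\Pi_r$. Indeed, the set of inputs producing a given transcript is a product set.
2. $\Pi_{r+1}$ is a function of $\Pi_r$ and the matrices other than $Y_r$. Indeed, $Y_r$ is not read between the ends of these two transcripts.

Now set $D_p=D$ and $D_{r-1}=C_2D_r^2/\Delta$, where $C_2$ is a large absolute constant. For $r=p,p-1,\dots,0$ we construct a list $\mathcal L_r$ that is conditionally independent of $Y_r$ given $\Pi_r$. We also construct a member $\mathbf v_r\in\mathcal L_r$ such that, on $\mathcal S$ and outside an event of probability $o(1)$,

$$\|\mathbf v_r-\mathbf w\|\le D_r,\qquad\|Y_r\mathbf v_r\|_1\le qD_r.\tag{3.5}$$

Start with $\mathcal L_p=\{\mathbf w\}$ and $\mathbf v_p=\mathbf w$. Properties 1 and 2 give the required independence.

Suppose the construction is complete for some $r\ge1$. Apply Assertion 4 to $Y_r,\Pi_r,\mathcal L_r,\mathbf v_r$, and $D_r$, obtaining a subspace $V$. Put $\mathcal L_{r-1}=\mathcal N(V)$, and let $\mathbf v_{r-1}$ be a member nearest to $\mathbf w$.

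The new list is determined by $Y_r$, $\Pi_r$, and fresh randomness. By property 2, it is determined by $\Pi_{r-1}$, the matrices other than $Y_{r-1}$, and that randomness. By property 1, it is conditionally independent of $Y_{r-1}$ given $\Pi_{r-1}$.

On $\mathcal S$, outside an event of probability $o(1)$, Assertion 4 and (3.5) give $\operatorname{dist}(\mathbf w,V)\le(1+1/c_1)D_r$. Hence $\|\mathbf v_{r-1}-\mathbf w\|\le C_1D_r$ for an absolute constant $C_1$. By (3.4),

$$\|Y_{r-1}\mathbf v_{r-1}\|_1\le qD+2q\bigl(C_1D_r+C_1^2D_r^2/\Delta\bigr).$$

Since $D_r\ge D\ge\Delta$, both bounds in (3.5) hold at level $r-1$ when $C_2$ is large enough. This completes the construction.

By (3.3),

$$D_0=\frac\Delta{C_2}\Bigl(\frac{C_2D}\Delta\Bigr)^{2^p}=o(\sqrt N).$$

But $\Pi_0$ is empty, so $\mathcal L_0$ is independent of $Y_0$. Apply Assertion 3 with $k=1$ and $\rho=\sqrt N$, and take a union bound over $\mathcal L_0$. Whp, every $\mathbf v\in\mathcal L_0$ has $\|Y_0\mathbf v\|_1>c_1q\sqrt N$. Comparison with (3.5) shows that $\mathbb P(\mathcal S)\to0$. ∎

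**Proof of II(b).** By padding, we may assume that $m=2(p+1)q$ is the largest multiple of $2(p+1)$ not exceeding $n^{\gamma_p}\log n$. Use the balanced source, and fix the random choices of the algorithm.

Whp at most $2n/m$ columns are constant, and all other columns have sum zero. On this event every solution satisfies

$$\|U\mathbf w\|_1=\langle\mathbf 1,U\mathbf w\rangle=\sum_iw_is_i\le2n.\tag{3.6}$$

Condition on all the pair sums $\mathbf u^{(2j-1)}+\mathbf u^{(2j)}$. These determine which columns are constant. The half-differences

$$\tfrac12\bigl(\mathbf u^{(2j-1)}-\mathbf u^{(2j)}\bigr)$$

vanish wherever the corresponding sum is nonzero. Their other entries are conditionally independent fair signs, because the columns are independent and the source is invariant under swapping any pair of coordinates.

Delete the constant columns, on which all half-differences vanish, and let $N\ge n/2$ be the number remaining. Group the half-differences into consecutive $q\times N$ matrices $X_0,\dots,X_p$.

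Whp the conditioning makes all these matrices admissible. For independent signs, the probability that fewer than $q/4$ of $q$ given pairs disagree is at most $e^{-q/8}$. Conditioning the $m$ signs to have sum zero multiplies this by at most $m+1$. A union bound over columns and matrices then applies.

Fix pair sums for which these typical events hold. Each block of $2q$ examples is now a function of the corresponding $X_j$. So the algorithm, with its output restricted to the remaining columns, is of the kind covered by Assertion 5. By (3.6), success implies $\|X_j\mathbf w\|_1\le n$ for every $j$.

Take $D=n/q$. Since $q\asymp n^{\gamma_p}\log n$, we have $q\le N\le q^2$ and $n^{2\gamma_p}=o(q^2/\log N)$. Also

$$\frac{D^2}{\Delta^{2(1-2^{-p})}N^{2^{-p}}}\asymp\frac{n^{2-2^{-p}}(\log n)^{1-2^{-p}}}{q^{3-2^{-p}}}\asymp\frac1{(\log n)^2},$$

so (3.3) holds. Assertion 5 holds along arbitrary sequences, so its conclusion is uniform in the fixed pair sums. The success probability tends to zero. ∎

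### D. Rounding and parity

**Proof of III(a).** Put $x_i=s_i/m\in[-1,1]$. By (2.1), each coordinate of $U\mathbf x$ is a sum of $n$ independent terms, bounded by one, with mean $1/m$ and second moment $1/m$. By (2.2), every coordinate exceeds $n/(2m)$ except with probability $2me^{-n/(12m)}=o(1)$. Lemma 2.2 then gives a solution whenever $C_*\sqrt m\le n/(2m)$. ∎

**Proof of III(b).** Let $C_0$ be a large constant, and let $M$ be the power of two in $[C_0n^{2/3},2C_0n^{2/3})$. Taking $C=2C_0$ and padding, we need only treat $M$ examples.

Let $H$ be an $M\times M$ Hadamard matrix with columns $\mathbf h_1=\mathbf 1,\mathbf h_2,\dots,\mathbf h_M$. Take the source to be uniform on the vectors $\pm\mathbf h_j$. It is symmetric and has second-moment matrix $HH'/M=I$, so it is three-wise independent.

Let $N_j$ count the columns of $U$ equal to $\pm\mathbf h_j$. For every vertex $\mathbf w$,

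$$U\mathbf w=H\mathbf z,\qquad\text{where}\quad\mathbf z\in\mathbb Z^M,\quad|z_j|\le N_j,\quad z_j\equiv N_j\pmod2 .$$

Whp $N_1\le2n/M$. In that case a solution has $\|H\mathbf z\|_1=\langle\mathbf 1,H\mathbf z\rangle=Mz_1\le2n$. So the parity vector $(N_j\bmod2)_j$ must belong to the deterministic set

$$\mathcal P=\{\mathbf z\bmod2:\ \mathbf z\in\mathbb Z^M,\ \|H\mathbf z\|_1\le2n\}.$$

We first show that $\mathcal P$ is small. The identity $\mathbf z=M^{-1}H'(H\mathbf z)$ expresses each such $\mathbf z$ as a combination of the unit vectors given by the rows of $H/\sqrt M$. The coefficients have $\ell_1$-norm at most $2n/\sqrt M\le2C_0^{-3/2}M$. By Lemma 2.4, these $\mathbf z$ lie in $e^{M/10}$ balls of radius $\rho\sqrt M$, where $\rho=2C_{1/10}C_0^{-3/2}$.

An integer vector in such a ball differs from the rounded center in at most $4\rho^2M$ coordinates. For large $C_0$, it follows that

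$$|\mathcal P|\le e^{M/10}\sum_{j\le4\rho^2M}\binom Mj\le e^{M/5}.$$

On the other hand, Fourier inversion on $(\mathbb Z/2\mathbb Z)^M$ bounds the probability of any one parity vector by

$$2^{-M}\sum_{j=0}^M\binom Mj\Bigl|1-\frac{2j}M\Bigr|^n\le2^{1-M}\bigl(1+e^{-2n/M}\bigr)^M=O(2^{-M}).$$

A solution therefore exists with probability at most $O(e^{M/5}2^{-M})+o(1)=o(1)$. ∎

**Proof of III(c).** Let $\mathbf a$ be a unit vector and put $\zeta=\langle\mathbf a,\boldsymbol\xi\rangle$. Four-wise independence gives $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$. Hölder's inequality then gives $\mathbb E|\zeta|\ge3^{-1/2}$, as in [2]. The function $\varphi(x)=\min(|x|,4)$ satisfies $\varphi(x)\ge|x|-x^2/16$, so $\mathbb E\varphi(\zeta)>1/2$.

Define

$$\Gamma=\sup_{\|\mathbf a\|=1}\sum_{i=1}^n\bigl[\mathbb E\varphi(\langle\mathbf a,\boldsymbol\xi_i\rangle)-\varphi(\langle\mathbf a,\boldsymbol\xi_i\rangle)\bigr].$$

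Since $\varphi$ is $1$-Lipschitz and vanishes at zero, symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\Gamma\le4\,\mathbb E\Bigl\|\sum_i\varepsilon_i\boldsymbol\xi_i\Bigr\|\le4\sqrt{nm},$$

where the $\varepsilon_i$ are independent fair signs. Changing one column changes $\Gamma$ by at most $4$. For $m\le cn$ with $c$ small, the bounded differences inequality shows that whp $\Gamma\le n/4$.

On this event, $\|U'\mathbf a\|_1\ge n\|\mathbf a\|/4$ for every $\mathbf a$. The minimax theorem yields

$$\max_{\mathbf x\in[-1,1]^n}\min_t(U\mathbf x)_t=\min_{\mathbf a\ge\mathbf 0,\ \|\mathbf a\|_1=1}\|U'\mathbf a\|_1\ge\frac n{4\sqrt m}.$$

If also $c\le1/(4C_*)$, Lemma 2.2 rounds a maximizer to a solution of (1.1). This proves III(c), and with it the Main Theorem. ∎
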